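# A Short Complexity Proof for a Corrected Double-Inertial Variance-Reduced Proximal Alternating Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shehu and Yao [9, Theorem 4.8] state that their double-inertial proximal alternating method, with the SAGA estimator, finds an $\varepsilon$-stationary point of a finite-sum minimax problem in $N+\mathcal O(N^2L^2D^2/\varepsilon^2)$ evaluations under the Minty condition. That theorem is false as stated. A two-dimensional game refutes it, and no constant choice of step size and inertia repairs it. We prove its full conclusion after adding a known correction term to each block update. The problem class, the SAGA table, and the whole range of step sizes and inertial parameters are retained. The proof expands one square and then uses the triangle inequality for a norm on sequences.

**Keywords:** minimax optimization; Minty condition; SAGA; alternating updates; counterexample.

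**Mathematics Subject Classification:** 90C47, 90C15, 90C26.

## 1 Introduction

### 1.1 Problem and motivation

This note concerns the problem

$$\min_{x\in\mathbb R^{m_1}}\max_{y\in\mathbb R^{m_2}}\ \Psi(x,y)=H(x,y)+f(x)-g(y),\qquad H=\frac1N\sum_{i=1}^N H_i, \tag{1}$$

where the $H_i$ are $C^1$ and $f,g$ are proper, closed and convex. The method of [9] alternates proximal steps in $x$ and $y$, using SAGA estimates [3] at extrapolated points. Its main theorem asserts an $\mathcal O(1/K)$ bound on the expected squared residual. That assertion cannot be proved, because it is false. We disprove it and give a short proof of the same bound for a corrected method.

**Positioning.** Alternating descent–ascent conserves an energy on bilinear games, as shown by Bailey, Gidel and Piliouras [2]; our first counterexample applies their identity. Extrapolation can restore convergence on those games [4], so positive inertia calls for a different example.

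The correction we use is the cyclic operator extrapolation of Song and Diakonikolas [10], a block form of the reflection of Malitsky and Tam [5]. We sample it with one component, as in [1]. Measuring distance from a shifted iterate follows Morin, Banert and Giselsson [6, Lemma 3.1]. Combining two inequalities between sequence norms is the small-gain argument of control theory [13], used in optimization in [7].

The closest valid complexity results are those of Tran-Dinh and coauthors [8, 11, 12]. They treat simultaneous or random-block updates under a weak Minty condition, and reach the better factor $N^{2/3}$ with minibatches. Their analyses, like that of [9], pass through an abstract estimator class and a Lyapunov function. Our aim is a shorter argument, and we claim no improvement on their oracle counts.

### 1.2 The Minty variational inequality

For $z=(x,y)$ put

$$F_i=(F_i^x,F_i^y)=(\nabla_xH_i,-\nabla_yH_i),\qquad F=\frac1N\sum_iF_i,\qquad T(z)=F(z)+\partial f(x)\times\partial g(y).$$

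The residual of [9] is $\operatorname{dist}(0,\partial\Psi(z))=\operatorname{dist}(0,T(z))$; the two sets differ only in the sign of the $y$-block.

**Definition 1.1** (Minty point). We call $z^*$ a Minty point of (1) if

$$\langle w,z-z^*\rangle\ge0\qquad\text{for all } z \text{ and all } w\in T(z). \tag{2}$$

### 1.3 Contributions

(i) **Complexity.** The corrected method satisfies the bound claimed in [9], with $\|z_0-z^*\|$ in place of $D=\sup_k\|z_k-z^*\|$ (Theorem 4.4).

(ii) **Counterexamples.** The original method violates that bound (Proposition 4.6). For every constant choice of its parameters there is an instance on which its residual stays bounded away from zero (Theorem A.1).

## 2 Preliminaries

**Assumption 2.1** (Standing hypotheses). Problem (1) has a Minty point $z^*$. Each $F_i$ is $L$-Lipschitz on a set containing all possible iterates $z_k$ and query points $p_k,q_k$ of the method.

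In [9] this set is also bounded and $\Psi$ is bounded below. Our convergence proof needs neither property, and our counterexamples have both.

**Definition 2.2** (Sequence norm). Fix $K\ge1$. For a sequence of random vectors let

$$[\![a_k]\!]=\Big(\sum_{k=0}^{K-1}\mathbb E\|a_k\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle inequality. Also,

$$a_0=0\quad\Longrightarrow\quad[\![a_k]\!]\le[\![a_{k+1}]\!]. \tag{3}$$

All norms below are finite, since finitely many iterations have finitely many outcomes.

## 3 The corrected algorithm

Write $\Delta_k=z_k-z_{k-1}$. The SAGA table stores the values $F_l(\phi_l^k)$, $1\le l\le N$, and gives the estimates

$$\tilde F_{k,i}(z)=F_i(z)-F_i(\phi_i^k)+\frac1N\sum_{l}F_l(\phi_l^k).$$

**Algorithm 1.** Set $z_{-1}=p_{-1}=q_{-1}=z_0$, and $\phi_l^0=z_0$ for all $l$. For $k=0,1,\dots$:

1. Draw $i_k,j_k$ uniformly from $\{1,\dots,N\}$, independently of each other and of the past.
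2. Set $p_k=(x_k+\beta_1^k\Delta_k^x,\ y_k+\gamma_2^{k-1}\Delta_k^y)$, so that $p_0=z_0$.
3. Set $v_k^x=\tilde F^x_{k,i_k}(p_k)+\big\{F^x_{i_k}(z_k)-F^x_{i_k}(p_{k-1})\big\}$ and $x_{k+1}=\operatorname{prox}_{\eta f}(x_k-\eta v_k^x)$.
4. Set $q_k=(x_{k+1}+\gamma_1^k\Delta_{k+1}^x,\ y_k+\beta_2^k\Delta_k^y)$.
5. Set $v_k^y=\tilde F^y_{k,j_k}(q_k)+\big\{F^y_{j_k}(z_k)-F^y_{j_k}(q_{k-1})\big\}$ and $y_{k+1}=\operatorname{prox}_{\eta g}(y_k-\eta v_k^y)$.
6. Set $\phi_{i_k}^{k+1}=p_k$, and $\phi_l^{k+1}=\phi_l^k$ for $l\ne i_k$.

**Remark 3.1** (Design). Deleting the two terms in braces gives exactly the method of [9, Theorem 4.8], where the prox-center inertia is zero. We call it the *uncorrected method*. The braces estimate the error made in the previous iteration by querying at $p_{k-1},q_{k-1}$ instead of $z_k$. They raise the cost of an iteration from two component evaluations to six.

## 4 Convergence analysis

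**Assumption 4.1** (Parameters). The numbers $\beta_i^k,\gamma_i^k$ lie in $[0,1]$, and $0<\eta\le 1/(84NL)$.

This covers every step allowed in [9], which requires $\eta\le1/(256\sqrt{32}\,NL)$. With $v_k=(v_k^x,v_k^y)$ and $Q_k=(F^x(p_k),F^y(q_k))$, we use the following notation.

| Quantity | Definition |
|---|---|
| bias | $b_{k+1}=F(z_{k+1})-Q_k$, with $b_0=0$ |
| noise | $s_k=v_k-Q_k-b_k$ |
| residual vector | $w_{k+1}=F(z_{k+1})-v_k-\Delta_{k+1}/\eta$ |
| total residual | $W=[\![w_{k+1}]\!]$ |
| total displacement | $\delta=[\![\Delta_{k+1}]\!]$ |
| total error | $E=[\![s_k]\!]+2[\![b_{k+1}]\!]$ |

The optimality conditions of the two proximal steps give $w_{k+1}\in T(z_{k+1})$. Let $\mathcal F_k$ be generated by the draws before iteration $k$. Averaging over $i_k$ gives $\mathbb E[s_k^x\mid\mathcal F_k]=0$, and averaging over $j_k$ gives $\mathbb E[s_k^y\mid\mathcal F_k,i_k]=0$. Hence $\mathbb E[s_k\mid\mathcal F_k]=0$.

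**Lemma 4.2** (Anchor inequality). *We have $\delta\le\eta(W+E)$ and $W\le\|z_0-z^*\|/\eta+E$.*

*Proof.* By the definitions,

$$\Delta_{k+1}=-\eta\,(w_{k+1}+s_k+b_k-b_{k+1}). \tag{4}$$

The triangle inequality and (3) give the first claim.

For the second, put $u_k=z_k-z^*-\eta b_k$, which is $\mathcal F_k$-measurable. Then (4) reads

$$u_{k+1}+\eta w_{k+1}=u_k-\eta s_k.$$

Square both sides and take expectations. The cross term on the right vanishes. On the left, (2) gives $\langle w_{k+1},u_{k+1}\rangle\ge-\eta\langle w_{k+1},b_{k+1}\rangle$. Therefore

$$\mathbb E\|u_{k+1}\|^2+\eta^2\,\mathbb E\|w_{k+1}-b_{k+1}\|^2\le\mathbb E\|u_k\|^2+\eta^2\,\mathbb E\big(\|s_k\|^2+\|b_{k+1}\|^2\big).$$

Sum over $0\le k<K$ and take square roots:

$$[\![w_{k+1}-b_{k+1}]\!]\le\|z_0-z^*\|/\eta+[\![s_k]\!]+[\![b_{k+1}]\!].$$

Adding $[\![b_{k+1}]\!]$ to both sides proves the claim. $\square$

**Lemma 4.3** (Estimator error). *We have $E\le28NL\delta$.*

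*Proof.* *Bias.* Since the inertial parameters lie in $[0,1]$, both $p_k$ and $q_k$ are within $\|\Delta_{k+1}\|+\|\Delta_k\|$ of $z_{k+1}$, and $p_{k+1}$ is within $\|\Delta_{k+1}\|$ of $z_{k+1}$. By (3),

$$[\![z_{k+1}-p_k]\!]\le2\delta,\quad[\![z_{k+1}-q_k]\!]\le2\delta,\quad[\![p_{k+1}-p_k]\!]\le3\delta,\quad[\![q_k-p_k]\!]\le4\delta. \tag{5}$$

The first two bounds give $[\![b_{k+1}]\!]\le4L\delta$.

*Table.* Fix $l$ and let $\sigma=[\![p_k-\phi_l^k]\!]$. Given $\mathcal F_k$, the point $\phi_l^{k+1}$ equals $p_k$ with probability $1/N$ and equals $\phi_l^k$ otherwise. Since $p_0=\phi_l^0$, (3) and (5) give

$$\sigma\le[\![p_{k+1}-p_k]\!]+[\![p_k-\phi_l^{k+1}]\!]\le3\delta+\sqrt{1-\tfrac1N}\,\sigma\le3\delta+\big(1-\tfrac1{2N}\big)\sigma.$$

So $\sigma\le6N\delta$. Averaging the squares over $l$ gives the same bound for $[\![p_k-\phi^k_{i_k}]\!]$ and $[\![p_k-\phi^k_{j_k}]\!]$.

*Noise.* The vector $s_k^x$ is

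$$F^x_{i_k}(p_k)-F^x_{i_k}(\phi^k_{i_k})+F^x_{i_k}(z_k)-F^x_{i_k}(p_{k-1})$$

minus its conditional mean. The same holds for $s_k^y$ with $y,j,q$ in place of $x,i,p$. Centering does not increase a second moment, so by (3) and (5),

$$[\![s_k^x]\!]\le L(6N+2)\delta,\qquad[\![s_k^y]\!]\le L(4+6N+2)\delta.$$

Altogether $E\le(12N+16)L\delta\le28NL\delta$. $\square$

**Theorem 4.4** (Complexity of the corrected method). *Under Assumptions 2.1 and 4.1, Algorithm 1 satisfies*

$$\sum_{k=1}^\infty\mathbb E\operatorname{dist}(0,\partial\Psi(z_k))^2\le\frac{4\|z_0-z^*\|^2}{\eta^2}. \tag{6}$$

*In particular, for any $D\ge\|z_0-z^*\|$ and $K\ge1$,*

$$\min_{2\le k\le K+2}\mathbb E\operatorname{dist}(0,\partial\Psi(z_k))^2\le\frac{4D^2}{\eta^2K}.$$

*With $\eta=1/(84NL)$, an expected squared residual of at most $\varepsilon^2$ is reached within $N+\mathcal O(N^2L^2D^2/\varepsilon^2)$ component evaluations.*

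*Proof.* The two lemmas give $E\le28NL\eta\,(W+E)\le(W+E)/3$, so $E\le W/2$. The second inequality of Lemma 4.2 then gives $W\le2\|z_0-z^*\|/\eta$. Since $w_k\in T(z_k)$ and $K$ is arbitrary, (6) follows.

For the last statement, take $K\ge(168NLD/\varepsilon)^2$ and return one of $z_1,\dots,z_K$ uniformly at random. The cost is $N+6K$. $\square$

**Remark 4.5** (Why the proof is short). The residual appears directly in the expanded square, so it needs no separate estimate. Summing over time before bounding the errors turns each delay into the shift (3), and the table recursion into one scalar inequality. No Lyapunov weights or Young parameters have to be chosen.

### 4.1 Failure of the uncorrected method

Theorem 4.8 of [9] asserts an $\mathcal O(1/K)$ bound for the uncorrected method, expressly including $\gamma_i^k=0$.

**Proposition 4.6** (Counterexample). *Let $N=1$, $f=g=0$ and $H(x,y)=\varphi(xy)$ on $\mathbb R^2$, where $\varphi\in C_c^\infty(\mathbb R)$ and $\varphi(t)=t$ for $|t|\le25$. Run the uncorrected method from $z_0=(1,0)$ with $\gamma_i^k=0$, any $\beta_i^k\in[0,1]$, and $0<\eta\le1/1500$. Then every hypothesis of [9, Theorem 4.8] holds, but*

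$$\operatorname{dist}(0,\partial\Psi(z_k))^2\ge\tfrac23\qquad\text{for all }k.$$

*Proof.* We have $x\,\partial_xH-y\,\partial_yH=0$ everywhere, so the origin is a Minty point. The function $H$ is smooth and bounded. Its partial derivatives are globally Lipschitz in their own variables, with constants $y^2\sup|\varphi''|$ and $x^2\sup|\varphi''|$.

For $N=1$ the SAGA estimate is exact. On the game $xy$ the method is

$$x_{k+1}=x_k-\eta y_k,\qquad y_{k+1}=y_k+\eta x_{k+1}.$$

As in [2, Lemma 7], add the identities

$$x_{k+1}^2-x_k^2=-\eta y_k(x_{k+1}+x_k),\qquad y_{k+1}^2-y_k^2=\eta x_{k+1}(y_{k+1}+y_k).$$

This shows that $x_k^2+y_k^2-\eta x_ky_k$ is constant, hence equal to $1$. Since $\eta|x_ky_k|\le\frac12\|z_k\|^2$, we obtain $\frac23\le\|z_k\|^2\le2$.

All iterates and query points therefore lie in $[-5,5]^2$, where $H=xy$. So this is also the orbit for $H$, and it is bounded. On that square $\nabla H$ is $1$-Lipschitz, so $\eta$ meets the step condition of [9], which here is $\eta\le\min\{1,1/300,1/(256\sqrt{32})\}$. Finally, $\|\nabla H(z_k)\|^2=\|z_k\|^2\ge\frac23$. $\square$

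The same orbit arises with bounded domains: take $H=xy$ and let $f,g$ be the indicator of $[-2,2]$.

**Remark 4.7** (The faulty step). The proof of [9, Lemma 4.5] uses, for some $c>0$,

$$-c\sum_{k=1}^K\mathbb E\|z_{k+1}-z^*\|^2-\mathbb E\|z_1-z^*\|^2\ \ge\ -\mathbb E\|z_1-z^*\|^2.$$

This inequality points the wrong way, and on the orbit above the discarded sum grows linearly in $K$. The sum comes from bounding the inner product of the bias with $z_{k+1}-z^*$. In Algorithm 1 the bias enters (4) only as the difference $b_k-b_{k+1}$, which the shifted iterate $u_k$ absorbs.

## 5 Conclusion

The main theorem of [9] fails for the method stated there. Its rate and evaluation bound hold over its entire parameter range once each block update corrects the bias of the previous step.

Open problem: Theorem A.1 rules out all constant parameters for the uncorrected method, but does not decide whether some time-varying or adaptive choice converges. We make no claim about the other theorems of [9].

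## A A hard instance for every constant choice of parameters

This appendix is not needed for Theorem 4.4 or Proposition 4.6. It shows that restricting [9, Theorem 4.8] to other constant parameters would not save it. The construction uses the fact that the two players query different points. We give each player an extra coordinate whose partial derivative eventually vanishes at that player's queries, although the two derivatives never vanish together near the orbit.

**Theorem A.1** (No constant tuning suffices). *Fix $\beta_1,\beta_2,\gamma_1,\gamma_2\in[0,1]$ and $\eta,L>0$. There are a bounded $H\in C^\infty(\mathbb R^3\times\mathbb R^3)$ with $L$-Lipschitz gradient and a starting point such that, with $N=1$ and $f=g=0$, the origin is a Minty point, the uncorrected method has bounded iterates, and $\inf_k\|\nabla H(z_k)\|>0$.*

*Proof.* The iterates depend on $\eta$ and $H$ only through $\eta H$. By rescaling $H$, it suffices to find, for all sufficiently small $\eta$, an example whose Lipschitz constant is bounded independently of $\eta$.

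*Step 1 (a rotating orbit).* Identify $\mathbb R^2$ with $\mathbb C$. For real $a$, consider the game

$$B(x,y)=\langle x,y\rangle+\tfrac a2\big(|x|^2-|y|^2\big),\qquad x,y\in\mathbb C.$$

On $B$ the method is a linear recursion. For real $\nu$ put $\lambda=\exp(\mathrm i\nu\eta)$, $d=(\lambda-1)/\eta$ and $e(\theta)=1+\theta(1-\lambda^{-1})$. The sequence $\lambda^k(\xi,\zeta)$ solves the recursion if and only if

$$\begin{pmatrix}d+a\,e(\beta_1)&e(\gamma_2)\\-\lambda e(\gamma_1)&d+a\,e(\beta_2)\end{pmatrix}\begin{pmatrix}\xi\\ \zeta\end{pmatrix}=0.$$

The determinant extends smoothly to $\eta=0$, where it equals $(a+\mathrm i\nu)^2+1$. This has a nondegenerate zero at $(a,\nu)=(0,1)$. By the implicit function theorem, for small $\eta>0$ the determinant vanishes at some real $(a,\nu)$ near $(0,1)$. Then $|a|\le1$ and $\lambda\ne1$. All four entries are nonzero, so a nonzero null vector has $\xi\ne0$ and $\zeta\ne0$.

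We must also arrange $z_{-1}=z_0$. As $\eta\to0$, the transition map $(z_k,z_{k-1})\mapsto(z_{k+1},z_k)$ tends to the projection $(z,z')\mapsto(z,z)$. Its spectral subspace for eigenvalues of modulus below $\frac12$ therefore tends to $\{z=0\}$, and is complementary to the diagonal for small $\eta$. Adding a solution from that subspace gives an orbit with

$$z_{-1}=z_0,\qquad z_k=\lambda^k(\xi,\zeta)+o(1)\quad(k\to\infty).$$

Fix such an $\eta$, and scale the orbit so that all $z_k,p_k,q_k$ lie in the closed unit ball $\mathbb B\subset\mathbb R^4$.

*Step 2 (separating the queries).* The points $p_k$ and $q_k$ approach, respectively, the circles

$$C_p=\{c\,(e(\beta_1)\xi,\ e(\gamma_2)\zeta):|c|=1\},\qquad C_q=\{c\,(\lambda e(\gamma_1)\xi,\ e(\beta_2)\zeta):|c|=1\}.$$

These are disjoint. Indeed, $|e(\theta)|^2=1+\theta(1+\theta)|\lambda-1|^2$ is strictly increasing on $[0,1]$, so a common point forces $\beta_1=\gamma_1$ and $\beta_2=\gamma_2$. Comparing the ratios of the two coordinates then gives $\lambda=1$, a contradiction.

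The set $C_p\cup C_q\cup\{p_k,q_k:k\ge0\}$ is compact and accumulates only on the circles. It therefore splits into two disjoint compact sets: the points at least as close to $C_p$ as to $C_q$, and the rest. Choose a smooth $\psi(x,y)$ equal to $1$ near the first set and $0$ near the second. Then $\nabla\psi=0$ at every query point, and for some $k_0$,

$$\psi(p_k)=1,\qquad\psi(q_k)=0\qquad(k\ge k_0). \tag{7}$$

*Step 3 (enforcing the Minty condition).* Give the minimizer an extra scalar $s$ and the maximizer an extra scalar $t$. The origin is a Minty point of a smooth game $G$ exactly when $\mathcal DG\ge0$, where

$$\mathcal D=x\cdot\nabla_x+s\,\partial_s-y\cdot\nabla_y-t\,\partial_t.$$

Independently of $\eta$, fix $\rho\in C_c^\infty(\mathbb R^4\times(\frac12,2)^2)$ equal to $1$ near $\mathbb B\times\{(1,1)\}$. Fix also a smooth nondecreasing $h:\mathbb R\to\mathbb R$ with $h=\log$ on $[\frac12,2]$ and $h'$ compactly supported in $(0,\infty)$. Put $A=1+\sup|\mathcal D(\rho B)|$.

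Choose $\chi\in C_c^\infty(\mathbb R)$ equal to the identity near $0$, with $\sup|\chi|$ so small that

$$\sup|\chi|\cdot\sup|\mathcal D(\rho\psi)|\le1,\qquad\sup|\chi|\cdot\sup\|\nabla^2_{(x,y)}(\rho\psi)\|\le1.$$

Define

$$G=\rho B-\rho\,\psi\,\chi(A\log(st))+A\,h(s),$$

with the middle term equal to zero outside the support of $\rho$. Since $\mathcal D(st)=0$,

$$\mathcal DG=\mathcal D(\rho B)-\chi(A\log(st))\,\mathcal D(\rho\psi)+A\,s\,h'(s).$$

On the support of $\rho$ the last term equals $A$ and dominates the other two. Elsewhere it is the only term and is nonnegative. Hence $\mathcal DG\ge0$.

Set $H(x,y,s,t)=G(x,y,s/R,t/R)$. This function is bounded and still satisfies $\mathcal DH\ge0$. The $(x,y)$-block of its Hessian is bounded by an absolute constant, and the other entries tend to zero uniformly as $R\to\infty$. For large $R$, then, $\nabla H$ has a Lipschitz constant independent of $\eta$.

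*Step 4 (the orbit of $H$).* For a small square $U\subset(\frac12,2)^2$ centered at $(1,1)$, we have near $\mathbb B\times U$

$$G=B+A(1-\psi)\log s-A\psi\log t. \tag{8}$$

Start from the point of Step 1, with $s_0=t_0=R$. As long as the queried values of $(s/R,t/R)$ stay in $U$, the $(x,y)$-iterates are those of Step 1, because $\nabla\psi=0$ at their query points. Each iteration changes $s/R$ and $t/R$ by at most $2\eta A/R^2$. By (7) and (8), neither changes once $k\ge k_0$.

For large $R$, induction therefore keeps the rescaled coordinates of all iterates and queries within $2(k_0+1)\eta A/R^2$ of $1$, and so inside $U$. In particular the orbit is bounded. At every iterate, (8) gives $s\,\partial_sH-t\,\partial_tH=A$, while $\|(s,t)\|\le3R$. Hence $\|\nabla H\|\ge A/(3R)$ along the whole orbit. $\square$
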